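# Staleness as Currency: A Tight 4/3 Bound for Mean-Field Offloading Equilibria in Priority-Driven Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well selfish user equipments (UEs) can share edge servers (ESs) without payments, when each UE trades local power against the weighted age of information (AoI) of several urgency classes. Arrivals are Poisson, service is exponential, the weights are public, and the local processors are private. We propose that each UE earn credit at the rate of its weighted AoI, read from a trusted meter, and spend it on edge service. For finitely many UE types, mean-field equilibria of this rule exist, and each costs at most 4/3 times as much as the best centralized policy with complete state information. When ES speed grows in proportion to the number $N$ of UEs, each is realized by approximate Nash equilibria of the queueing system. No rule that observes only long-run average AoI and usage has a better worst-case mean-field ratio. For every finite $N$, one ES, convex power and a class of static policies, slicing the ES in proportion to weighted AoI keeps every equilibrium of finite cost within 9/2 of the centralized optimum. In contrast, any discipline that cannot observe AoI and that admits equilibria loses a factor of at least $N/2$ in the worst case when UEs may copy tasks.

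## I. Introduction

In multi-access edge computing (MEC), a power-limited device can process a task itself or pass it to a nearby server. Aggarwal et al. [1] model this choice as a game. Tasks carry red, yellow or green urgency flags, the ES gives preemptive priority by flag, and each UE minimizes its power plus its weighted AoI. They derive the average ages for static policies and compute local mean-field equilibria numerically. The motivation is to replace a central controller by decentralized decisions, but the loss from doing so is not bounded there.

In this work, we bound that loss and design the service rule that controls it. The obstacle is that a flag says how important a result is, but not how much its owner needs the ES. That depends on a local processor which the ES cannot see. The current AoI does reveal need, but a server that favors stale UEs invites them to switch their processors off. We show that this incentive is affordable if access is *proportional* to the staleness cost that a UE actually bears. The proof rests on a scaling property of AoI: a UE can replay its part of any centralized policy in slow motion, which lowers its use of the ES and raises its income at the same time.

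*Related Work:* The mean-field game (MFG) approach to AoI-based offloading was developed in [1]–[3]. Selfish updating without local processors is studied for a shared queue in [4] and a collision channel in [5]. Li and Liu [6] bound the price of anarchy of AoI-based rewards in crowd-learning. The recent work [7] studies allocation rules driven by long-run statistics for selfish relays. We know of no earlier parameter-free efficiency guarantee for selfish AoI offloading with private processors.

Choosing a service rule to improve equilibria is the idea of [8], [9]. Artificial currencies [10], [11] give agents budgets that are endowed or redistributed, whereas our budget is the agent's own incurred cost. Screening by a real cost is familiar from ordeals and money burning [12], [13], and acting when accumulated delay reaches a threshold is familiar from TCP acknowledgment [14]. Our slicing rule is proportional allocation [15], [16] with measured AoI in place of bids. The final inequality of our efficiency proofs comes from selfish routing [17], [18] and smooth games [19]. We also borrow the relaxation of a shared constraint to its average [20] and the device of following a simulated single-user system [21].

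Our contributions are as follows. The positive results assume public weights and a trusted AoI meter.

1. Under the *age-credit rule*, mean-field equilibria exist and all are within 4/3 of the centralized optimum (Theorem 1). This holds for any numbers of classes and ESs, finitely many types, nondecreasing power functions, and history-dependent policies.
2. Each such equilibrium is realized by an $\varepsilon$-Nash equilibrium of the $N$-user system for large $N$, with ES speeds proportional to $N$ (Theorem 2). We make no claim about other equilibria of that dynamic game.
3. For one ES, any $N$, and static policies that include those of [1], *age-proportional slicing* keeps every coarse correlated equilibrium of finite cost within 3/2 of the best sliced design. With convex power and task copying, it is within 9/2 of the centralized optimum (Theorem 3).
4. Among rules that admit equilibria, those that cannot observe AoI lose a factor $N/2$ when tasks can be copied (Theorem 4). Those that observe only average AoI and usage cannot beat 4/3 in the mean-field model (Theorem 5).

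*Notation:* $[N]=\{1,\dots,N\}$. Vector inequalities are componentwise. A *stream* consists of the tasks of one class at one UE.

## II. Problem Formulation

There are $N$ UEs, $M$ ESs and $K$ urgency classes. Each UE has a type $\phi$ in a finite set $\Phi$, and $m^{(N)}_\phi$ is the fraction of UEs of that type. Class-$k$ tasks arrive at such a UE as an independent Poisson process of rate $\lambda_{\phi,k}>0$ and have weight $w_{\phi,k}>0$. Let $\lambda_\phi=\sum_k\lambda_{\phi,k}$.

Service is memoryless: a task that receives speed $r$ completes with intensity $r$. A processor may divide its speed among tasks. ES $s$ has speed $\mu_s=N\kappa_s$ with $\kappa_s>0$, and each type can reach a nonempty set of ESs. Communication is instantaneous, as in [1]. A UE may store, copy, discard or offload its own tasks at any time. Work on an obsolete task is allowed.

UE $i$ runs its local processor at a frequency $f_i(t)\le f_\phi^{\max}\in[0,\infty]$, with $\mathbb E\int_0^Tf_i\,dt<\infty$ for all $T$. It draws power $\psi_\phi(f_i(t))$, where $\psi_\phi$ is nondecreasing and $\psi_\phi(0)=0$. In [1], $\psi_\phi(f)=\eta_\phi f^3$. We call a UE *processorless* if $f^{\max}_\phi=0$, and *ideal* if $f_\phi^{\max}=\infty$ and $\psi_\phi\equiv0$.

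Let $U_{i,k}(t)$ be the arrival time of the freshest class-$k$ task of UE $i$ completed by time $t$, or $0$ if there is none. The AoI is $A_{i,k}(t)=t-U_{i,k}(t)$, and the weighted AoI is $W_i(t)=\sum_kw_{\phi,k}A_{i,k}(t)$. UE $i$ minimizes

$$J_i=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big[\psi_\phi(f_i(t))+W_i(t)\big]dt .$$

**Problem 1 (Centralized benchmark).** Find $\mathrm{OPT}_N=\inf\frac1N\sum_iJ_i$, where the infimum is over all causal randomized controllers that know all parameters, observe the entire system, and operate every processor.

Our rule does not need the arrival rates, power functions or frequency limits of individual UEs. It reads only $W_i(t)$. This reading is trusted, as the flags are in [1]. Every decision that affects it is strategic.

**Age-credit rule.** A tariff $\theta\in\mathbb R_+^M$ is broadcast. Let $n_{i,s}(t)$ count the tasks of UE $i$ admitted at ES $s$ by time $t$. The credit of UE $i$ is

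$$Q_i(t)=\int_0^tW_i(u)\,du-\sum_s\theta_s\,n_{i,s}(t).$$

A task offered to ES $s$ is admitted if its owner's credit is at least $\theta_s$, and is refused otherwise. Each ES serves admitted tasks first-come-first-served (FCFS).

Credit does not enter $J_i$. Urgency acts through the weights, since a stale red stream earns credit faster than an equally stale green one.

## III. Achievable Average AoI

We need no formula for the average AoI. Instead, we use three properties that hold for all policies.

### A. Two Lower Bounds

The first bound below is standard; see, e.g., [22].

**Lemma 1.** *Consider a stream of rate $\lambda$ under any policy. Let $\bar A_T$ be its expected time-average AoI on $[0,T]$, and let $Tr_T$ be its expected number of completions. Then*

$$\bar A_T\ge\frac1{2(r_T+1/T)}\qquad\text{and}\qquad\bar A_T\ge\frac1\lambda-\frac1{\lambda^2T}.$$

*Proof.* If there are $n$ completions, they cut $[0,T]$ into at most $n+1$ intervals on which the AoI has slope one. Its area is therefore at least $T^2/(2(n+1))$, and Jensen's inequality gives the first bound. The AoI at time $t$ is at least the time since the last arrival (or since $0$), which has mean $(1-e^{-\lambda t})/\lambda$. This gives the second. ∎

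### B. A UE in Isolation

The *solo system* has one UE of type $\phi$, and each reachable ES completes an offloaded task instantly. A solo policy is causal, may use private randomness, and offloads each task at most once.

For a solo policy $\pi$, let $z(\pi,T)=(P,a,y)$ collect three expected time averages over $[0,T]$: the power $P$, the weighted AoI $a$, and the vector $y\in\mathbb R_+^M$ of offloading rates. Let $\mathcal R_\phi$ be the set of finite limits of $z(\pi_n,T_n)$, over all sequences of policies and horizons $T_n\to\infty$.

A diagonal argument shows that $\mathcal R_\phi$ is closed. Its points satisfy $\sum_sy_s\le\lambda_\phi$ and, by Lemma 1, $a>0$. Offloading every task on arrival shows that it contains a point with $P=0$.

In the $N$-user system, define $z_i(T)$ in the same way, with $y$ counting the first ES completion of each task of UE $i$.

**Lemma 2.** *Under any causal operation of the $N$-user system, every finite limit point of $z_i(T)$ lies in $\mathcal R_\phi$, where $\phi$ is the type of UE $i$.*

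*Proof.* A solo UE can simulate the other UEs and the ESs with private randomness, feeding in its own arrivals and local completions. It operates its processor as the simulation prescribes. When a simulated ES first completes one of its tasks, it offloads that task to that ES. This solo policy has triple $z_i(T)$. ∎

### C. Slow Motion

**Lemma 3.** *If $(P,a,y)\in\mathcal R_\phi$ and $0<\alpha\le1$, then $(P',a/\alpha,\alpha y)\in\mathcal R_\phi$ for some $P'\le P$.*

*Proof.* Given $\pi$, run it on the virtual clock $u=\alpha t$ as follows. Keep each arrival independently with probability $\alpha$, and show only the kept arrivals to $\pi$. Multiply every local speed requested by $\pi$ by $\alpha$. Offload at real time $u/\alpha$ whenever $\pi$ offloads at virtual time $u$.

On the virtual clock, arrivals and completions have their original intensities, so the virtual process has the law induced by $\pi$. The real AoI at time $t$ is $1/\alpha$ times the virtual AoI at time $\alpha t$. Over the horizon $T/\alpha$, the average AoI is thus divided by $\alpha$ and the offloading rates are multiplied by $\alpha$. The power does not increase, because $\psi_\phi$ is nondecreasing. Apply this to each $(\pi_n,T_n)$ and pass to a subsequence along which the power converges. ∎

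## IV. The Age-Credit Mean-Field Game

### A. Existence and Efficiency

In the MFG, a generic UE sees instantaneous ESs and takes the tariff as given. Its long-run spending cannot exceed its income.

**Problem 2 (Generic UE optimization problem).**

$$v_\phi(\theta)=\inf\{P+a:\ (P,a,y)\in\mathcal R_\phi,\ \theta\cdot y\le a\}.$$

Let $\mathcal B_\phi(\theta)$ be the set of minimizers. For positive type fractions $m_\phi$, a *mean-field equilibrium* (MFE) consists of a tariff and a distribution of operating points with two properties:

1. *Optimality:* each type $\phi$ is distributed over finitely many points of $\mathcal B_\phi(\theta)$.
2. *Consistency:* the population mean $\bar y$ satisfies $\bar y\le\kappa$ and $\theta\cdot(\kappa-\bar y)=0$.

Thus only fully used ESs charge. The cost of the MFE is $C=\sum_\phi m_\phi v_\phi(\theta)$.

**Lemma 4.** *Every $(P,a,y)\in\mathcal R_\phi$, affordable or not, satisfies*

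$$v_\phi(\theta)\le P+\max\big\{a,\sqrt{a\,\theta\cdot y}\big\}\le P+a+\tfrac14\,\theta\cdot y.\tag{1}$$

*Moreover, $\mathcal B_\phi$ is upper hemicontinuous with nonempty compact values.*

*Proof.* If $\theta\cdot y\le a$, the point is feasible. Otherwise apply Lemma 3 with $\alpha=\sqrt{a/(\theta\cdot y)}$. The new income and the new spending both equal $\sqrt{a\,\theta\cdot y}$, so the new point is feasible. This proves the first inequality. The second is the arithmetic–geometric mean inequality.

Let $F=P+\max\{a,\theta\cdot y\}$. It equals $P+a$ at feasible points, and by (1) it strictly exceeds $v_\phi(\theta)$ at infeasible ones. Hence $\mathcal B_\phi(\theta)$ is the set of minimizers of $F$ over all of $\mathcal R_\phi$. For $\theta$ in a bounded set, this minimization can be restricted to a fixed compact set $\mathcal R_\phi\cap\{P+a\le c\}$. Since $F$ is jointly continuous, Berge's maximum theorem applies. ∎

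We can now state the main result.

**Theorem 1.** *The age-credit rule has an MFE. Every MFE satisfies*

$$C\le\tfrac43\,\mathrm{OPT}_N$$

*for every $N$ with $m^{(N)}=m$. If only $m^{(N)}\to m$, then $C\le\frac43\liminf_N\mathrm{OPT}_N$.*

*Proof. Efficiency.* Take a centralized policy of finite cost. Choose horizons $T_n\to\infty$ along which each $z_i(T_n)$ converges, say to $(P_i,a_i,y_i)$. Then $P_i+a_i\le J_i$. Also $\sum_iy_i\le N\kappa$, because ES $s$ completes tasks with intensity at most $\mu_s$. By Lemma 2, we may apply (1) to each limit. Averaging over UEs and taking the infimum over policies gives

$$\sum_\phi m^{(N)}_\phi v_\phi(\theta)\le\mathrm{OPT}_N+\tfrac14\,\theta\cdot\kappa.\tag{2}$$

At an MFE, consistency and the credit constraints give $\theta\cdot\kappa=\theta\cdot\bar y\le C$. Substituting this in (2) proves both bounds.

*Existence.* By Lemma 3 with small $\alpha$, each type has a point $(0,a^0_\phi,y^0_\phi)\in\mathcal R_\phi$ with $y_\phi^0\le\kappa$. Put $G=\sum_\phi m_\phi a_\phi^0$ and

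$$\Psi(\theta)=\sum_\phi m_\phi\operatorname{conv}\{y:(P,a,y)\in\mathcal B_\phi(\theta)\}.$$

By (1), every $\bar y\in\Psi(\theta)$ satisfies

$$\theta\cdot\bar y\le\sum_\phi m_\phi v_\phi(\theta)\le G+\tfrac14\,\theta\cdot\kappa.\tag{3}$$

Let $\Theta=\{\theta\ge0:\theta\cdot\kappa\le2G\}$. By Lemma 4 and Kakutani's theorem on $\Theta\times[0,\max_\phi\lambda_\phi]^M$, there is a pair with $\bar y\in\Psi(\theta)$ and $\theta\in\arg\max_{\theta'\in\Theta}\theta'\cdot(\bar y-\kappa)$.

Suppose $\bar y_s>\kappa_s$ for some $s$. Then the maximum is positive, so $\theta\cdot\kappa=2G$ and $\theta\cdot\bar y>2G$. This contradicts (3). Hence $\bar y\le\kappa$ and the maximum is zero, which is consistency. ∎

### B. Realization with $N$ Users

The actual system has queueing delays, and it enforces the credit constraint at every instant. We show that both effects vanish.

**Theorem 2.** *Fix an MFE with tariff $\theta$ and let $\varepsilon>0$. Let $m^{(N)}\to m$ with $\kappa$ fixed. Under the age-credit rule with tariff $\theta$:*

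*(a) Every profile of causal policies gives each UE of type $\phi$ a cost $J_i\ge v_\phi(\theta)$.*

*(b) For all large $N$, some profile gives $J_i\le v_\phi(\theta)+\varepsilon$ for every UE. In it, each UE uses only its own arrivals and local completions, private randomness, and a preassigned group label and clock offset.*

*For large $N$, the profile in (b) is therefore an $\varepsilon$-Nash equilibrium, even against deviations that observe the whole system, and its mean cost is at most $\frac43\mathrm{OPT}_N+2\varepsilon$.*

*Proof.* For (a), suppose $J_i<\infty$. A limit point of $z_i(T)$ lies in $\mathcal R_\phi$ by Lemma 2. It satisfies $\theta\cdot y\le a$ because $Q_i\ge0$. Hence $J_i\ge P+a\ge v_\phi(\theta)$. The last assertion follows from (a), (b) and (2). We prove (b) in four steps.

*1) Periodic plans.* Form one group $g$ for each type and operating point $(P_g,a_g,y_g)$ of the MFE. Give it $n_g$ UEs, with $n_g/N$ tending to its mass $m_g$. Fix $\alpha<1$ such that $a_g/\alpha\le a_g+\varepsilon/4$ for all $g$. By Lemma 3, there are solo policies with horizons $T\to\infty$ whose triples tend to $(P'_g,a_g/\alpha,\alpha y_g)$, where $P'_g\le P_g$.

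Keep the local actions of these policies, but change their offloading in two ways. First, offload the first arrival of each class immediately. Second, make no other offloads after more than $2\lambda_\phi T$ tasks have arrived.

These changes alter the triple by $o(1)$. The second acts only on an event of probability exponentially small in $T$. The first adds or moves at most $K$ offloads. To bound its effect on AoI, let $X_k$ be the first class-$k$ arrival time. Let $R_k$ be the original time of the first class-$k$ completion, or $T$ if there is none. The AoI changes only before $R_k$, and by at most $X_k$. Since $R_k^2/2\le\int_0^TA_k\,dt$, we have $\mathbb ER_k^2=O(T)$. The expected area therefore changes by at most $\mathbb E[X_kR_k]=O(\sqrt T)$.

A UE's *plan* is to idle until its offset, which is less than $T$, and then run independent copies of the modified policy on consecutive *episodes* of length $T$. Each copy uses only the arrivals of its own episode. The UE follows this plan regardless of what the ESs do. Let $\hat A_k(t)=t-\hat U_k(t)$ be the AoI that it would have if all planned offloads completed instantly. The *episode AoI* is the same quantity reset to zero at the start of each episode.

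Let $H_n$ be the value of $\hat A_k$ at the start of episode $n$. In that episode, $\hat A_k$ exceeds the episode AoI by $H_n$ until the first class-$k$ arrival, and equals it afterwards. The expected extra area is at most $\mathbb EH_n/\lambda_{\phi,k}$. The final episode AoI has mean $O(\sqrt T)$, because half its square is at most the area of the episode. Therefore

$$\mathbb EH_{n+1}\le O(\sqrt T)+e^{-\lambda_{\phi,k}T}\,\mathbb EH_n ,$$

and the extra long-run cost is $O(T^{-1/2})$. Also, $\hat A_k(t)\le(\ell+2)T$, where $\ell$ counts the immediately preceding episodes with no class-$k$ arrival. Thus, for fixed $T$, the second moment of $\hat A_k(t)$ is bounded uniformly in $t$ and in the offset.

Now fix a large horizon $T_g$ for each group, and let $(\tilde P_g,\tilde a_g,\tilde y_g)$ be the triple of one episode. We can arrange that the planned long-run cost is at most $v_\phi(\theta)+\varepsilon/2$. We can also arrange that, for some $\beta<1$ and all large $N$,

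$$\theta\cdot\tilde y_g<\tilde a_g\quad\text{for all }g,\qquad\sum_gn_g\tilde y_g\le\beta N\kappa.\tag{4}$$

Let $L$ bound the number of offloads in any episode. Give the members of group $g$ the offsets $jT_g/n_g$ for $0\le j<n_g$. The constants $c,c_1,c_2$ below do not depend on $N$ or $t$.

*2) Refusals stop.* The true AoI is at least the episode AoI, and true spending is at most planned spending. For one UE, let $\xi_n$ be the area under its weighted episode AoI minus its planned spending in episode $n$. These variables are i.i.d. and bounded, and they have positive mean by (4). A refusal in episode $n+1$ requires $\xi_1+\dots+\xi_n<L\max_s\theta_s$. By Hoeffding's inequality, this has probability exponentially small in $n$. Hence the time $\tau$ of the UE's last refusal, taken as $0$ if there is none, has finite mean.

*3) Queues are short.* Let $D(t)$ be the longest time that a task present at an ES at time $t$ has spent there, or $0$ if all ESs are empty. We claim that

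$$\mathbb P(D(t)\ge x)\le\frac{c_1}{e^{c_2Nx}-1}\qquad\text{for all }t\ge0,\ x>0.\tag{5}$$

Fix an ES $s$. Let $Z(I)$ count the planned offloads to it during an interval $I$. Let $S$ be its Poisson process of potential completions, which has rate $\mu_s$ and is independent of $Z$. The episode starts of group $g$ lie on a lattice of spacing $T_g/n_g$, so

$$\mathbb EZ(I)\le\sum_g\Big(\frac{n_g|I|}{T_g}+1\Big)T_g\,\tilde y_{g,s}\le\beta\mu_s|I|+c .$$

The variable $Z(I)$ is a sum of independent terms in $[0,L]$, one for each UE and episode. Hence $\mathbb Ee^{\zeta Z(I)}\le\exp\big(\mathbb EZ(I)\,(e^{\zeta L}-1)/L\big)$ for $\zeta>0$. Choose $\zeta$ so small that $\beta(e^{\zeta L}-1)/L<1-e^{-\zeta}$. For intervals with $|I'|=|I|$, Markov's inequality gives

$$\mathbb P\big(Z(I)\ge S(I')\big)\le\mathbb Ee^{\zeta Z(I)}\,\mathbb Ee^{-\zeta S(I')}=O\big(e^{-c_2N|I|}\big).$$

Suppose a task admitted by time $t-x$ is still at ES $s$ at time $t$, and let $u\le t-x$ be the start of the current busy period. By FCFS, $Z([u,t-x])>S((u,t])$. Choosing $n\ge1$ with $t-(n+1)x<u\le t-nx$, we obtain

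$$Z\big([t-(n+1)x,\,t-x]\big)>S\big((t-nx,\,t]\big).$$

Both intervals have length $nx$. A union bound over $n$ and $s$ proves (5).

*4) The true AoI follows the plan.* Fix a stream, drop its indices, and set $\hat U=\hat A=0$ at negative times. For $h>0$, let $t'=t-(\lfloor D(t)/h\rfloor+1)h$. Every task admitted by time $t'$ is complete at time $t$. So $U(t)\ge\hat U(t')$ unless the task defining $\hat U(t')$ was refused, in which case $\hat U(t')\le\tau$. Consequently,

$$A(t)-\hat A(t)\le\sum_{n\ge0}\mathbf 1\{D(t)\ge nh\}\big[\hat U(t-nh)-\hat U(t-(n+1)h)\big]+\tau\,\mathbf 1\{\hat U(t')\le\tau\}.$$

The term $n=0$ has time average at most $h$, since its integral over $[0,T]$ equals $\int_{T-h}^T\hat U\,dt\le hT$.

Each bracket is at most $h+\hat A(t-(n+1)h)$, and so has bounded second moment. By Cauchy–Schwarz and (5), the terms $n\ge1$ have total mean $O\big(\sum_{n\ge1}(e^{c_2Nnh}-1)^{-1/2}\big)$. This tends to zero as $N\to\infty$, uniformly in $t$.

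For fixed $N$, the last term has mean tending to zero as $t\to\infty$. Indeed, $\tau$ is integrable, $\hat U(u)\to\infty$ almost surely, and $t'\to\infty$ in probability by (5).

The power is exactly as planned. Choosing $h$ with $h\sum_kw_{\phi,k}\le\varepsilon/4$ for all $\phi$, and then taking $N$ large, proves (b). ∎

### C. Finding the Tariff

With one ES, an equilibrium tariff can be found from aggregate load alone, provided that the UEs solve Problem 2. Let $\bar y(\theta)$ be the mean load produced by any choice of best responses.

**Algorithm 1 (Tariff search for one ES).**

1. If $\bar y(0)\le\kappa$, output $\theta=0$.
2. Set $\theta^-=0$ and $\theta^+=1$. Double $\theta^+$ until $\bar y(\theta^+)\le\kappa$.
3. Broadcast the midpoint $\theta$. Replace $\theta^-$ by $\theta$ if $\bar y(\theta)>\kappa$, and replace $\theta^+$ by $\theta$ otherwise. Repeat.

By (3), the doubling stops once $\theta^+\kappa\ge4G/3$. The interval then shrinks geometrically to a point $\theta^*$. By Lemma 4, the convex set $\Psi(\theta^*)$ contains a load at least $\kappa$ and a load at most $\kappa$. It therefore contains $\kappa$, so $\theta^*$ is an MFE tariff.

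## V. The $N$-User Game with Static Policies

We now return to static policies, as in [1], and bound all equilibria for every $N$. There is one ES, of speed $\mu$. Each stream $j$ receives a dedicated slice of speed $y_j>0$, with $\sum_jy_j=\mu$. The slice always works on the freshest offloaded task of its stream.

Call a policy *regular* if it has two properties. First, its average power does not depend on the slices. Second, the weighted average AoI of each of its streams is a function $a_j(y_j)\in(0,\infty)$ such that $a_j(y)$ is nonincreasing and $y\,a_j(y)$ is nondecreasing. We use two regular families.

*1) The policies of [1] with finite cost.* These use Bernoulli splitting, a constant frequency, and local preemptive priority. To find the AoI supplied by a slice, look back to its last potential completion, and then to the last offloaded arrival before that. The result is $X+Y/y$, where $X$ and $Y$ are independent exponentials, $Y$ has mean one, and $X$ has the offloading rate as its parameter ($X=\infty$ if that rate is zero). By Poisson splitting, both are independent of the locally supplied AoI $A^{\rm loc}$. Hence $a_j(y)=w_j\,\mathbb E\min\{A^{\rm loc},X+Y/y\}$, which has both monotonicity properties.

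*2) Mirror policies.* The UE offloads a copy of every task. It also devotes a constant local speed $\nu_j\ge0$ to the freshest task of each of its streams, within its frequency limit. The power is $\psi_\phi(\sum_j\nu_j)$, and the same backward argument gives

$$a_j(y)=w_j\Big(\frac1{\lambda_j}+\frac1{\nu_j+y}\Big).\tag{6}$$

*Age-proportional slicing* chooses the slices so that

$$y_j=\mu\,\frac{a_j(y_j)}{\sum_la_l(y_l)}\qquad\text{for all }j.\tag{7}$$

**Lemma 5.** *For regular policies, (7) has a unique solution. From any positive slices, repeatedly setting $y_j$ proportional to $\sqrt{y_j\,a_j(y_j)}$ converges to it geometrically.*

*Proof.* For two slice vectors, let $\delta_j=\log(y_j/y'_j)$. The metric $\max_j\delta_j-\min_j\delta_j$ makes the open simplex complete, and $\min_j\delta_j\le0\le\max_j\delta_j$. By regularity, $\log\frac{y_ja_j(y_j)}{y_j'a_j(y_j')}$ lies between $0$ and $\delta_j$. The update is thus a contraction with factor $1/2$. Its fixed points are the solutions of (7). ∎

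The ES can therefore find the slices from average ages alone. In the resulting game, UE $i$ picks a policy from a set $\Pi_i$ of regular policies, and costs are evaluated at the slices (7), recomputed after any deviation. A *coarse correlated equilibrium* is a distribution over profiles under which no UE lowers its expected cost by switching to a fixed policy. Pure and mixed Nash equilibria are special cases.

**Theorem 3.** *Let $\bar J<\infty$ be the expected total cost of a coarse correlated equilibrium. Let $J^*$ be the total cost of any profile in $\prod_i\Pi_i$ under any positive slices, and let $\sigma$ be the largest fraction of the ES that these slices give to one UE. Then*

$$\bar J\le\min\Big\{\frac32,\frac4{3-\sigma}\Big\}J^*.$$

*If every $\psi_\phi$ is convex and every $\Pi_i$ contains the mirror policies, then also $\bar J/N\le\frac92\mathrm{OPT}_N$.*

*Proof.* In the comparison design, let stream $j$ have slice $y_j^*$ and weighted AoI $a_j^*$. Let UE $i$ have ES fraction $\sigma_i$ and cost $J_i^*=P_i^*+b_i^*$, where $P_i^*$ is its power.

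Fix a profile and a UE $i$. Let $B$ be the total weighted AoI, and let $B_{-i}$ be the part due to the other UEs. With $\theta=B/\mu$, (7) reads $a_j=\theta y_j$. Now let UE $i$ switch to its comparison policy. Mark the new quantities with primes, and let $b'$ be its new weighted AoI.

Consider a stream $j$ of UE $i$. If $y'_j\ge y_j^*$, then $a'_j\le a_j^*$. Otherwise regularity gives $(a_j')^2=\theta'y_j'a_j'\le\theta'y_j^*a_j^*$. In both cases $a_j'\le a_j^*+\theta'y_j^*/4$. Summing over these streams gives

$$b'\le b_i^*+\sigma_iB'/4.\tag{8}$$

Next consider the streams of the other UEs. Their functions $a_j(y)/y$ are unchanged and strictly decreasing. If $\theta'\le\theta$, their slices do not shrink, so $B'-b'\le\min\{B_{-i},B'\}$. If $\theta'>\theta$, their slices shrink, so

$$(a_j')^2/\theta'=y_j'a_j'\le y_ja_j=a_j^2/\theta ,$$

and hence $B'-b'\le B_{-i}\sqrt{B'/B}$. Since $B_{-i}\le B$, both cases give $B'-b'\le\sqrt{B_{-i}B'}$. Bounding this root by $B_{-i}+B'/4$, and also by $(B_{-i}+B')/2$, yields

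$$B'\le\tfrac43(b'+B_{-i})\qquad\text{and}\qquad B'\le2b'+B_{-i}.\tag{9}$$

Let $\bar J_i$ be the equilibrium cost of UE $i$. Then $\bar J_i\le P_i^*+\mathbb Eb'$ and $\mathbb EB_{-i}\le\bar J-\bar J_i$. Combining (8) with the first part of (9) gives $(1-\sigma_i/3)b'\le b_i^*+\sigma_iB_{-i}/3$. Therefore

$$(1-\sigma_i/3)\bar J_i\le J_i^*+\sigma_i(\bar J-\bar J_i)/3,$$

that is, $\bar J_i\le J_i^*+\sigma_i\bar J/3$. Summing over $i$ gives the factor $3/2$. In the same way, the second part of (9) gives $(1-\sigma_i/4)\bar J_i\le J_i^*+\sigma_i\bar J/4$, which sums to the factor $4/(3-\sigma)$.

For the last claim, take a centralized policy of finite cost and a horizon $T$. Let $\nu_j$ and $y_j$ be the expected time-average local and ES speeds given to stream $j$, and let $\bar A_j$ be its expected time-average AoI. Use mirror policies with speeds $\nu_j$, and slices $y_j^*$ proportional to $y_j+1/T$. By Jensen's inequality, the power does not increase. Since $\sum_jy_j\le\mu$, Lemma 1 gives

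$$\frac1{\nu_j+y_j^*}\le2\Big(1+\frac{NK}{\mu T}\Big)\bar A_j,\qquad\frac1{\lambda_j}\le\bar A_j+\frac1{\lambda_j^2T}.$$

Substituting in (6) and letting $T\to\infty$ shows that $\inf J^*\le3N\,\mathrm{OPT}_N$. ∎

## VI. Performance Limits

We now show that the AoI meter is necessary and that the constant 4/3 is exact. Throughout this section, $K=M=1$ and all weights equal one. Both results concern the worst equilibrium.

### A. Disciplines That Do Not Observe AoI

A discipline is *age-blind* if the actions and feedback of the ES depend only on what the UEs send, on its own service events, and on its own randomness. It may use buffers, time stamps, flags and arbitrary messages. Each UE may use any causal policy based on its own events and the feedback it receives.

**Theorem 4.** *Let $\varepsilon\ge0$. Suppose that an age-blind discipline has an $\varepsilon$-Nash equilibrium for $N$ processorless UEs of arrival rate $\lambda$. Then, after a suitable $N-1$ of them are made ideal, it has an $\varepsilon$-Nash equilibrium with mean cost at least*

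$$\frac N{2(1+N\mu/\lambda)}\,\mathrm{OPT}_N .$$

*The factor tends to $N/2$ as $\lambda\to\infty$.*

*Proof.* The completion rates sum to at most $\mu$. By Lemma 1 and convexity, some UE $i$ has $J_i\ge N/(2\mu)$.

Make all other UEs ideal. Let them behave toward the ES exactly as before, while also processing their freshest task locally at frequency $f(t)=t$. Each then has cost $1/\lambda$, which is the least possible by Lemma 1. The ES cannot detect the change, so the costs of all policies of UE $i$ are unchanged. The profile is therefore still an $\varepsilon$-Nash equilibrium, and its total cost is at least $N/(2\mu)$. Giving the whole ES to UE $i$ achieves total cost $N/\lambda+1/\mu$. ∎

For the discipline and policies of [1], the loss is unbounded already at $N=2$, without any copying. Two processorless UEs that offload at rates $x_1,x_2$ have average ages $(\mu+x_1+x_2)/(\mu x_i)$ [4]. Offloading everything is then dominant. As the first arrival rate grows, the cost of the second UE diverges while the optimum stays bounded.

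### B. Rules That Observe Average AoI

We describe these rules in the mean-field model, with $\kappa=1$. An *outcome* divides the population into finitely many groups of masses $m_g$. Group $g$ has an arbitrary menu $\mathcal M_g$ of pairs $(a,y)$ and a selected pair $(a_g,y_g)\in\mathcal M_g$, with $\sum_gm_gy_g\le1$. A *menu rule* is any set of outcomes, fixed without knowledge of the device parameters. Its menus may thus be nonlinear, may differ between groups, and may depend on all selected pairs.

A UE *realizes* $(a,y)$ at cost $P+a$ if $(P,a,y')\in\mathcal R_\phi$ for some $y'\le y$; it can fill the difference with copies. An outcome is an *equilibrium* of a population if the UEs can be placed in the groups so that each realizes its group's pair at the least cost available on its menu.

The age-credit rule is a menu rule. It has menus $\{\theta y\le a\}$ and requires $\theta(1-\sum_gm_gy_g)=0$. The efficiency proof of Theorem 1 applies unchanged to its equilibria in this sense.

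**Theorem 5.** *Suppose that a menu rule has an equilibrium for processorless UEs of arrival rate $\lambda$. Then it has an equilibrium for some population with finitely many types whose cost satisfies*

$$C\ge\frac4{3+4/\lambda}\,\limsup_{N\to\infty}\mathrm{OPT}_N.$$

*Hence no menu rule that always has an equilibrium guarantees a ratio below $4/3$. The constant in Theorem 1 is also tight.*

*Proof.* The given equilibrium has cost $C=\sum_gm_ga_g$. Lemma 1 gives $a_g\ge1/(2y_g)$, so $C\ge1/2$ by Jensen's inequality.

Replace half of each group $g$ by ideal UEs of arrival rate $1/a_g$. Such a UE realizes $(a_g,y_g)$ at cost $a_g$, and by Lemma 1 it cannot do better under any policy. The same outcome is therefore an equilibrium of the new population, with the same cost $C$.

A central controller lets the ideal UEs work locally. It polls the remaining $n\sim N/2$ UEs cyclically, working on the freshest task of each until one completion occurs. For each polled UE, the intervals between completions are Erlang with $n$ phases of rate $N$, independent of its arrivals. Its average AoI is therefore $1/\lambda+(n+1)/(2N)$. Using $C\ge1/2$, we obtain

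$$\limsup_N\mathrm{OPT}_N\le\frac C2+\frac12\Big(\frac1\lambda+\frac14\Big)\le\Big(\frac34+\frac1\lambda\Big)C.$$

For the last assertion, start from an age-credit MFE with $\lambda>5$. All groups have the same AoI $a=C\ge1/2$. We check that $y_g\le1/a$, so that the ideal UEs can produce rate $y_g$ without copies. If $y_g>1/a$, a processorless UE could offload its freshest task every $6a/5$ time units. Its AoI would be at most $1/\lambda+3a/5<a$, and its spending would be at most $5\theta y_g/6<a$. By (1), this contradicts optimality. The constructed equilibrium is thus an MFE in the sense of Section IV. ∎

### C. Nonlinear Age Penalties

The constant 4/3 is also the price of anarchy of selfish routing with affine latencies [17]. The agreement extends to the constants for polynomial latencies of every degree [18].

**Corollary 1.** *Let $d\ge1$, and use $W_i=\sum_kw_{\phi,k}A_{i,k}^d$ in both the cost and the credit. Put $\gamma_d=d(d+1)^{-(d+1)/d}$. Then Theorem 1 holds, for all $K$ and $M$, with $1/(1-\gamma_d)$ in place of $4/3$. No menu rule that always has an equilibrium guarantees a smaller ratio.*

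*Proof.* Slow motion now changes $a$ to $a/\alpha^d$. In Lemma 4, choose $\alpha^{d+1}=a/(\theta\cdot y)$. The new age cost is

$$\alpha\,\theta\cdot y=a+(\alpha-\alpha^{d+1})\,\theta\cdot y\le a+\gamma_d\,\theta\cdot y,$$

because $\gamma_d=\max_{0\le x\le1}(x-x^{d+1})$. The proof of Theorem 1 then applies with $\gamma_d$ in place of $1/4$, and with $2G/(1-\gamma_d)$ in the definition of $\Theta$.

For the lower bound, the argument of Lemma 1 gives $a_g\ge1/((d+1)y_g^d)$, so $C\ge1/(d+1)$. Keep a fraction $x$ of each group processorless. Replace the rest by ideal UEs whose rate $\lambda_g$ solves $\Gamma(d+1)/\lambda_g^d=a_g$. Cyclic polling gives each processorless UE a cost tending to $x^d/(d+1)$ as $N,\lambda\to\infty$. The optimum is thus asymptotically at most $(1-x+x^{d+1})C$. Minimizing over $x$ completes the proof. ∎

This corollary concerns the mean-field model. We have proved Theorems 2 and 3 only for $d=1$.

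## VII. Conclusion

We have bounded the cost of decentralized offloading in priority-driven MEC systems with private local processors. Flags alone cannot keep the worst-case loss bounded, because they do not reveal which UEs need the ES. With public weights and a trusted AoI meter, letting weighted staleness pay for service keeps every mean-field equilibrium within 4/3 of the fully informed centralized optimum. No rule based on average AoI and usage guarantees less. For static policies and one ES, proportional slicing gives a constant factor at every population size. It remains open whether rules that inspect the whole AoI trajectory can beat 4/3, and whether the factor 3/2 in Theorem 3 is tight.
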